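# An Exponential Separation between Coordinate Optimality and Convexification for Quadratic Programs with Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints derived from coordinate-wise optimality let branch-and-bound solve quadratic programs with $n$ indicators and three coupling variables in $O(n^4)$ nodes. We prove that no compact convexification can do the same. Take any mixed-integer semidefinite formulation of size at most $n^{c\log n/\log\log n}$ whose constraints do not depend on the objective. It may use arbitrary auxiliary continuous and binary variables. Then, on some penalized least trimmed squares instance with three covariates, every variable-branching tree that proves optimality has $2^{n^{\Omega(1)}}$ nodes. The same bound holds for one explicit Hessian with $2\times2$ blocks, three coupling variables and condition number at most four, even if the formulation is designed for that Hessian. In particular, the associated convex hull has no polynomial-size semidefinite representation, although linear optimization over it takes polynomial time. All bounds are unconditional.

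**Mathematics Subject Classification:** 90C11, 90C20, 90C22

## 1 Introduction

This paper concerns problems of the form

$$
\begin{aligned}
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m,\ z\in\{0,1\}^n}\quad & h(x,y,z):=\tfrac12x^\top Dx+x^\top Fy+\tfrac12y^\top Gy+a^\top x+b^\top y+\lambda^\top z\\
\text{s.t.}\quad & x_i(1-z_i)=0,\qquad i=1,\dots,n,
\end{aligned}\tag{1}
$$

where $Q=\begin{pmatrix}D&F\\F^\top&G\end{pmatrix}\succ0$ and $\lambda\ge0$. We allow an additive constant in $h$ and write $\operatorname{opt}(h)$ for the optimal value. Throughout, $m=3$. A basic example with diagonal $D$ is penalized least trimmed squares (LTS) regression,

$$
h(x,y,z)=\tfrac12\sum_{i=1}^n(r_i-\phi_i^\top y-x_i)^2+\tfrac13\|y\|^2+\lambda^\top z,\tag{2}
$$

in which $z_i=1$ discards the observation $(\phi_i,r_i)\in\mathbb R^3\times\mathbb R$.

There are two ways to strengthen such a model. The established one is *convexification*: one adds variables and conic constraints that are valid for every feasible point, whatever the costs. The other is to add constraints that only optimal solutions need satisfy. Xu, Fattahi, Gómez and Küçükyavuz [26] develop the second approach as the *Coordinate Optimality Reformulation* (CORe). For diagonal $D$ they bound the branch-and-bound tree by $O(n^{m+1})$ nodes, and they compare this with the big-$M$ formulation.

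The big-$M$ formulation is the weakest of the usual convexifications, so this comparison leaves a basic question open. Do optimality constraints achieve something that a better convexification could not? Hardness results cannot answer it, because the problems in question are polynomially solvable. We show that they do, and that the difference is exponential.

### 1.1 Contributions

- We separate CORe from all compact convexifications of LTS with three covariates. For every polynomial-size mixed-integer semidefinite formulation that carries the data in its objective, some instance of polynomial bit length needs $2^{n^{\Omega(1)}}$ nodes under the best variable-branching rule. CORe solves that instance in $O(n^4)$ nodes.
- We prove the same separation for formulations that depend arbitrarily on the Hessian. Here $D$ has $2\times2$ blocks and CORe is applied to each block.
- We deduce that a tractable Hessian need not have a compact ideal formulation: its convex hull can require semidefinite size $n^{\Omega(\log n/\log\log n)}$.
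- We trace these bounds to an explicit concave quadratic of rank three on the Boolean cube whose sum-of-squares degree is unbounded.

### 1.2 Related Work

**Optimality-based formulations.** Besides [26], Meng, Gómez and Mazumder [21] obtain polynomial trees for LTS in fixed dimension by using hyperplane arrangements. Our upper bound is this arrangement argument. Fattahi and Gómez [11] also discard feasible supports, and obtain compact formulations of banded problems that are exact for most data. There NP-hardness explains why some restriction is needed.

**Convexification with indicators.** Perspective [10, 12], rank-one [2] and $2\times2$ [16] strengthenings apply to general Hessians. Wei et al. [25] describe the convex hull through a polytope with exponentially many vertices. Compact hulls are known for tridiagonal Hessians [20] and for several low-rank and tree-structured classes; see Choi et al. [8]. We know of no earlier superpolynomial semidefinite lower bound for a Hessian that is tractable for all costs.

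**Lower bounds for formulations and trees.** Lee, Raghavendra and Steurer [19] introduced the passage from sum-of-squares degree to semidefinite size through pattern matrices, which we follow. Kothari and Lin [18] recently made it quantitatively much stronger. An exponential semidefinite bound for the matching polytope, another tractable problem, appears in [23]. These results concern a single relaxation. A leaf of a tree controls only an exponentially small part of the pattern matrix, so we prove a lifting statement for such parts directly. Exponential trees for a given formulation of a tractable problem are known, for example in lot-sizing [9]. Our bound holds for all formulations at once.

### 1.3 Outline

Section 2 defines the two kinds of formulation and states the main theorem. Section 3 proves the degree bound, and Section 4 turns it into a bound on semidefinite factorizations. Section 5 constructs the instances, and Section 6 completes the proof. Section 7 concludes. One semialgebraic lemma is proved in the appendix.

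The letter $C$ denotes absolute constants that may change between lines. Logarithms are natural, and matrix norms are Frobenius norms unless stated otherwise.

## 2 Convexification and Coordinate Optimality

### 2.1 Convexifications

Let $\mathcal B$ be the set of feasible points $\xi=(x,y,z)$ with $\|(x,y)\|_\infty\le2$. Let $\mathcal H$ be a family of objectives of the form (1). A *convexification of size $s$* for $\mathcal H$ consists of

- an affine slice $\mathcal K$ of the cone of $s\times s$ positive semidefinite matrices,
- affine functions $\beta_1,\dots,\beta_s$ on $\mathcal K$, the binary variables, and
- an affine function $\hat h$ on $\mathcal K$ for each $h\in\mathcal H$.

The only requirement is that every $\xi\in\mathcal B$ has a *lift*, meaning a matrix $Z\in\mathcal K$ with

$$
\beta(Z)\in\{0,1\}^s,\qquad \hat h(Z)=h(\xi)\quad\text{for all }h\in\mathcal H.
$$

By padding we assume $s\ge n$.

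A *tree* branches at each internal node on $\beta_j=0$ or $\beta_j=1$ for some $j$. It *solves* $h$ if, at every leaf, $\hat h\ge\operatorname{opt}(h)$ on the part of $\mathcal K$ that satisfies the fixings of that leaf. The tree may depend on $h$ in any way, and the optimal value is supplied for free.

If $\mathcal H$ has one Hessian $Q$, the definition includes every semidefinite extended relaxation of

$$
X_Q:=\Big\{(x,y,z,t):\ t\ge\tfrac12(x,y)^\top Q(x,y),\ \ x_i(1-z_i)=0\ \ \forall i,\ \ z\in\{0,1\}^n\Big\}.
$$

If the Hessian varies, it includes all relaxations that use a matrix variable for $(x,y)(x,y)^\top$. Examples are the optimal perspective, rank-one and $2\times2$ relaxations [2, 10, 16] and the Lasserre hierarchy. Big-$M$ constraints valid on $\mathcal B$, second-order cone constraints and any fixed pool of cuts may be added.

### 2.2 CORe

Suppose $D$ is block diagonal with blocks of size at most two. Suppose also that each block interacts with $y$ only through one scalar $t=v^\top y$, where $v$ is a coordinate vector or one of

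$$
v_1=(1,1,1),\quad v_2=(1,-1,-1),\quad v_3=(-1,1,-1),\quad v_4=(-1,-1,1).
$$

All our instances have this form.

For a support $T$ within a block, minimize over the variables in $T$ and add their penalties. This gives a polynomial $V_T(t)$ of degree at most two. The *breakpoints* of the block are the roots of the nonzero differences $V_T-V_{T'}$. They cut $\mathbb R$ into at most 13 closed intervals. On each interval one support is optimal, and its minimizer is affine in $y$. The interval, support and minimizer together form a *regime*.

CORe requires every block to be in one of its regimes. It uses one binary variable per regime and the usual disjunctive encoding [3] within valid bounds. It has $O(n)$ linear constraints and retains an optimal solution. For blocks of size one these are the threshold regimes of [26].

Call an instance *nondegenerate* if the polynomials $V_T$ of each block are distinct, and no two blocks with the same $v$ share a breakpoint.

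**Proposition 1.** *On a nondegenerate instance, CORe has a branch-and-bound tree with $O(n^4)$ nodes. For any $\eta>0$, every instance becomes nondegenerate after raising each $\lambda_i$ by a suitable multiple of $\eta/(100n)$ in $[0,\eta]$.*

*Proof.* As in [21, 26], the breakpoints define $O(n)$ planes in $\mathbb R^3$, whose arrangement has $O(n^3)$ faces. A face lies on breakpoints of at most seven blocks, so it is compatible with at most $2^7$ regime assignments.

Resolve the blocks in order and prune infeasible nodes. After each block $O(n^3)$ nodes survive, and each needs $O(1)$ further nodes to resolve the next block. When all blocks are resolved, the relaxation contains only feasible points of (1).

For the second claim, treat the blocks in order. A block must avoid at most $6(12n+1)$ coincidences, each of which implies a nontrivial linear equation in its penalties. These equations cannot cover a grid with $100n$ values per coordinate. ∎

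### 2.3 The Separation

Section 5.2 defines an explicit rational Hessian $Q_n$ of the form in Section 2.2, with condition number at most four.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $\mathcal H$ be either*

*(i) the family of all LTS objectives (2), or*

*(ii) the family of all objectives (1) with Hessian $Q_n$.*

*For every convexification of $\mathcal H$ of size $s\le n^{c\log n/\log\log n}$, there is an $h\in\mathcal H$ such that every tree solving $h$ has at least $2^{n^{1/41}}$ leaves. This $h$ has rational data of bit length $\operatorname{poly}(s)$, its optimal solutions lie in $\mathcal B$, and CORe solves it with $O(n^4)$ nodes.*

**Corollary 1.** *Linear optimization over $X_{Q_n}$ takes polynomial time, but every semidefinite extended formulation of $\operatorname{cl}\operatorname{conv}X_{Q_n}$ has size $n^{\Omega(\log n/\log\log n)}$.*

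*Proof.* Sort the breakpoints in each of the directions $v_1,\dots,v_4$. Choosing one interval per direction gives $O(n^4)$ supports. One of them is optimal, and each is evaluated by solving a linear system. For the lower bound, an extended formulation is a convexification in which a one-node tree solves every objective. ∎

**Remark 1 (Scope).** The theorem concerns exact proofs of optimality, as does Proposition 1. The hard instances have very small gaps, and we make no claim about a fixed numerical tolerance. Spatial branching, branching on general disjunctions, and cuts separated from an exponentially large family are outside the model.

## 3 A Rank-Three Quadratic of Large Degree

Let $L$ be a large power of two. For $p\in[0,1]^{4\times L}$ put $t_j=\sum_lp_{jl}$ and $t=\sum_jt_j$, and define

$$
\psi(p):=\Big(t-\tfrac{3L}4-1\Big)\Big(t-\tfrac{3L}4-2\Big)+8\sum_{j=1}^4\Big(\sum_{l=1}^Ll\,p_{jl}-\frac{t_j(t_j+1)}2\Big).
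$$

Its quadratic part is

$$
t^2-4\sum_jt_j^2=-\Big\|\sum_jt_jv_j\Big\|^2,\tag{3}
$$

so $\psi$ is concave of rank three. Both terms in the definition are nonnegative at Boolean points. By concavity, $\psi\ge0$ on the whole box. There $\psi\le CL^2$, and the partial derivatives are $O(L)$.

For $u\in\{0,\dots,L\}^4$, the *threshold point* $p(u)$ has $p_{jl}=1$ for $l\le u_j$ and $p_{jl}=0$ otherwise. The second term of $\psi$ vanishes at threshold points, so $\min\psi=0$.

Among the threshold points, $\psi$ contains $\Omega(L^3)$ copies of a four-variable knapsack obstruction of the type studied by Grigoriev [15]. Each copy forces a certificate to have a third derivative of constant size. Yet the squared third derivatives of a certificate sum to only $O(L^2)$ in the middle of the cube. The next lemma carries this bound to the threshold points. It is close in spirit to approximate-degree bounds for ordered search [7].

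**Lemma 1.** *For every $k\ge1$ there is a probability measure $\nu$ on $[-\frac12,\frac12]^{4L}$ such that every real polynomial $g$ of degree at most $k$ satisfies*

$$
\max_u\,g(2p(u)-\mathbf 1)^2\le(C\log L)^{2k}\,\mathbb E_\nu g^2.
$$

*Proof.* The interval $(0,u_j]$ is a disjoint union of dyadic intervals, at most one of each length. Fix a row $j$ and a length, and give the dyadic intervals of that length independent random signs. Let $\alpha\in\{0,\pm1\}^{4L}$ list these signs along row $j$ and vanish in the other rows. Let $\mu_u$ be the sign of the interval used by $(0,u_j]$, or zero if none is used. Then $\mathbb E[\mu_u\alpha]$ is the indicator of that interval.

Mix over rows and lengths, and add the atom $(\alpha,\mu_u)=(\mathbf 1,-1)$. This gives

$$
2p(u)-\mathbf 1=\Gamma\,\mathbb E[\mu_u\alpha],\qquad\Gamma=8(1+\log_2L)+1,
$$

where $|\mu_u|\le1$ and the law of $\alpha$ does not depend on $u$.

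Take $k$ independent copies $(\alpha^i,\mu_u^i)$, and let $c$ be uniform on $[-1,1]^k$. Let $\nu$ be the law of $\sum_ic_i\alpha^i/(2k)$, and let $P(c)$ be the value of $g$ at this point. Let $P_i$ be the coefficient of $c_1\cdots c_i$ in $P$. It equals $i!\,(2k)^{-i}g_i(\alpha^1,\dots,\alpha^i)$, where $g_i$ is the symmetric multilinear form of the degree-$i$ part of $g$. By independence,

$$
g(2p(u)-\mathbf 1)=\sum_{i=0}^k\frac{(2k\Gamma)^i}{i!}\,\mathbb E[\mu_u^1\cdots\mu_u^i\,P_i].
$$

Expand $P$ in products of orthonormal Legendre polynomials. At most $\binom{2k}k\le4^k$ products occur. The value and the derivative at zero of the degree-$j$ factor are at most $3^j$ in absolute value. Hence $P_i^2\le36^k\,\mathbb E_cP^2$. Since $\sum_{i\le k}(2k\Gamma)^i/i!\le(6\Gamma)^k$, the claim follows. ∎

**Proposition 2.** *Let $\delta=10^{-3}$ and $k\ge1$. If a vector-valued polynomial $g$ of degree at most $k$ satisfies $\big|\|g\|^2-\psi\big|\le\delta$ on $\{0,1\}^{4L}$, then $L\le(C\log L)^{2k}$.*

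*Proof.* **Step 1: Some copy has small third differences.** Write $g$ as a multilinear polynomial in $w=2p-\mathbf 1$. Parseval's identity for the product measure on $\{\pm1\}^{4L}$ with mean $w$ gives

$$
\sum_T\|\partial_Tg(w)\|^2\prod_{i\in T}(1-w_i^2)=\mathbb E\|g\|^2\le CL^2.
$$

Average this over $w\sim\nu$, and apply Lemma 1 to each component of each $\partial_Tg$. We obtain

$$
\sum_{|T|=3}\max_u\|\partial_Tg(2p(u)-\mathbf 1)\|^2\le(C\log L)^{2k}L^2.\tag{4}
$$

Consider the $(L/4)^3$ vectors $u$ with $0\le u_1,u_2,u_3<L/4$ and $\sum_ju_j=3L/4$. For each of them, let $g_u(e)$ be the value of $g$ at $p(u+e)$, where $e\in\{0,1\}^4$. The third differences of $g_u$ are values of $8\partial_Tg$ at threshold points, where $T$ consists of three of the four positions $(j,u_j+1)$.

Any three of these positions determine $u$. So by (4), for some $u$ all third differences of $g_u$ have norm at most $\eta$, where $\eta^2\le(C\log L)^{2k}/L$.

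**Step 2: No copy has small third differences.** We have $\psi(p(u+e))=(|e|-1)(|e|-2)$. Thus $\|g_u(e)\|\le\sqrt\delta$ when $|e|\in\{1,2\}$. The third differences on the facets $e_j=0$ give

$$
\|g_u(e)-g_u(0)\|\le6\sqrt\delta+\eta\qquad\text{for }|e|=3.
$$

The third difference on the facet $e_4=1$ then gives

$$
\|g_u(\mathbf 1)-3g_u(0)\|\le22\sqrt\delta+4\eta.
$$

The left side is at least $3\sqrt{2-\delta}-\sqrt{6+\delta}>1.7$, while $22\sqrt\delta<0.7$. Hence $\eta>1/4$, and Step 1 gives the claim. ∎

In particular, the Lasserre hierarchy needs $\Omega(\log L/\log\log L)$ levels to minimize $\psi$ over the Boolean cube.

## 4 From Degree to Semidefinite Factorizations

Fix

$$
R=L^3,\qquad M=4LR,\qquad q=L^{36},\qquad N=Mq=4L^{40},\qquad k=\Big\lfloor\frac{\log L}{3\log\log L}\Big\rfloor.
$$

For this $k$ and large $L$, no polynomial as in Proposition 2 exists.

To make $\psi$ insensitive to branching, replace each $p_{jl}$ by the average of $R$ Boolean copies. This defines $f:\{0,1\}^M\to[0,CL^2]$ with $\min f=0$.

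Next, hide each copy among $q$ candidates. For $\sigma=(\sigma^1,\dots,\sigma^M)\in(\{0,1\}^q)^M=\{0,1\}^N$ and $S\in[q]^M$, write

$$
\sigma_S=(\sigma^1_{S_1},\dots,\sigma^M_{S_M}).
$$

The *density* of a subset is its probability under the uniform distribution.

**Proposition 3.** *Let $\mathcal S\subseteq[q]^M$ and $\mathcal X\subseteq\{0,1\}^N$ have density at least $e^{-L}$. Suppose positive semidefinite matrices $A_S,B_\sigma$ of order $\rho$ satisfy*

$$
|\langle A_S,B_\sigma\rangle-f(\sigma_S)|\le1/L\qquad(S\in\mathcal S,\ \sigma\in\mathcal X).
$$

*If $L$ is large, then $\rho>L^{5k}$.*

### 4.1 One Hidden Coordinate

We use two standard expressions for the Bures distance between positive semidefinite matrices [5]:

$$
\begin{aligned}
d_B^2(P,P')&=\min\{\|W-W'\|^2:\ W^\top W=P,\ W'^\top W'=P'\}\\
&=\sup_{Y\succ0}\ \langle P,I-Y\rangle+\langle P',I-Y^{-1}\rangle.
\end{aligned}\tag{5}
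$$

The next lemma is a form of the random access code bound [22]. Its proof uses the matrix exponential method of [1].

**Lemma 2.** *Let $\sigma$ be uniform on $\{0,1\}^q$, and let $\sigma'$ be an independent random variable with finite range. Let $P(\sigma,\sigma')\succeq0$ have order $\varrho$, with $\operatorname{tr}P\le\Theta$ and $\mathbb E\operatorname{tr}P\ge1$. Put $P_i^b=\mathbb E[P\mid\sigma_i=b,\sigma']$. Then*

$$
\sum_{i=1}^q\mathbb E\,d_B^2(P_i^0,P_i^1)\le4\log(\varrho\Theta)\,\mathbb E\operatorname{tr}P.
$$

*Proof.* Choose any $Y_i=Y_i(\sigma')\succ0$. Let $X_i=I-Y_i$ if $\sigma_i=0$ and $X_i=I-Y_i^{-1}$ otherwise, and let $X=\sum_iX_i$.

For $y>0$ we have $e^{(1-y)/2}\le2/(1+y)$. Applying this to $y$ and $1/y$ gives $\mathbb E[e^{X_i/2}\mid\sigma']\preceq I$. Repeated use of the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ yields $\mathbb E\operatorname{tr}e^{X/2}\le\varrho$.

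Jensen's inequality, for the measure with density proportional to $\operatorname{tr}P$, now gives

$$
\mathbb E\langle P,X\rangle\le\mathbb E[\operatorname{tr}P\cdot\lambda_{\max}(X)]\le2\log(\varrho\Theta)\,\mathbb E\operatorname{tr}P.
$$

Twice the left side equals $\sum_i\mathbb E[\langle P_i^0,I-Y_i\rangle+\langle P_i^1,I-Y_i^{-1}\rangle]$. Take the supremum over the $Y_i$ and use (5). ∎

### 4.2 Proof of Proposition 3

Suppose $\rho\le L^{5k}$.

**Step 1: Normalization.** We rescale as in [6]. Restrict to the span of the ranges of the $B_\sigma$. Apply a congruence that makes $I$ an element of maximum determinant in their convex hull, and apply the dual congruence to the $A_S$. First-order optimality gives $\operatorname{tr}B_\sigma\le\rho$. Also $\operatorname{tr}A_S=\langle A_S,I\rangle\le CL^2$, because $I$ is an average of the $B_\sigma$. After scaling, $\operatorname{tr}B_\sigma\le1$ and $\operatorname{tr}A_S\le C\rho L^2$.

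Let $\sigma$ be uniform on $\{0,1\}^N$. Put $P_0(\sigma)=(B_\sigma\oplus1)/\Pr(\mathcal X)$ on $\mathcal X$, and $P_0=0$ elsewhere. Then

$$
1\le\mathbb E\operatorname{tr}P_0\le2,\qquad\operatorname{tr}P_0\le2e^L.
$$

**Step 2: Few coordinates of $S$ are predictable.** Setting such coordinates aside is an idea from [13]. Draw $S$ uniformly from $\mathcal S$. Call $j$ *heavy* for $S$ if the value $S_j$ has conditional probability greater than $q^{-1/2}$ given $S_1,\dots,S_{j-1}$. Let $H(S)$ be the set of heavy indices.

Each prefix has fewer than $\sqrt q$ heavy continuations. (A prefix that does not occur in $\mathcal S$ has none.) So the mean of $e^{|H(S)|}$ over all of $[q]^M$ is at most $(1+2q^{-1/2})^M\le e$. Its mean over $\mathcal S$ is then at most $e^{L+1}$, and hence $\mathbb E_S|H(S)|\le L+1$.

Put $\tau=ML^5$. Set $\tau_j=1$ if $j$ is heavy and $\tau_j=\tau$ otherwise. Let $\tau_T=\prod_{j\in T}\tau_j$ and $\chi_T(\zeta)=\prod_{j\in T}(-1)^{\zeta_j}$.

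**Step 3: A square root with decaying coefficients.** For $j=0,\dots,M$ we construct matrices $W_T$, $T\subseteq[j]$, with $\rho+1$ columns. They depend on $S_1,\dots,S_j$ and on $\sigma^{j+1},\dots,\sigma^M$. The polynomial $W(\zeta)=\sum_T\chi_T(\zeta)W_T$ will satisfy

$$
W(\zeta)^\top W(\zeta)=\mathbb E\big[P_0\ \big|\ \sigma^1_{S_1}=\zeta_1,\dots,\sigma^j_{S_j}=\zeta_j,\ \sigma^{j+1},\dots,\sigma^M\big].\tag{6}
$$

We track the quantity $\mathcal E_j=\mathbb E_\sigma\sum_T\tau_T\|W_T\|^2$. For $j=0$, take $W_\emptyset=P_0^{1/2}$.

Given stage $j$, form the block row $\mathbf W=(\sqrt{\tau_T}\,W_T)_T$ and put $P=\mathbf W^\top\mathbf W$. The order of $P$ is at most $2^M(\rho+1)$. By (6) and Parseval's identity, $\operatorname{tr}P\le2e^L\tau^M$ and $\mathbb E\operatorname{tr}P=\mathcal E_j\ge1$. So Lemma 2 applies to $\sigma^{j+1}$, with the later groups as $\sigma'$, and $\log(\varrho\Theta)=O(M\log L)$.

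For $i=S_{j+1}$, choose factors $\mathbf W^0,\mathbf W^1$ of $P_i^0,P_i^1$ that attain the minimum in (5). Write $\mathbf W^b=(\sqrt{\tau_T}\,W_T^b)_T$, and define the new matrices by

$$
W_T=\tfrac12(W_T^0+W_T^1),\qquad W_{T\cup\{j+1\}}=\tfrac12(W_T^0-W_T^1).
$$

The left side of (6) is a linear function of $P$ whose coefficients do not depend on $\sigma$. It therefore commutes with conditional expectation, which proves (6) at stage $j+1$. The parallelogram identity gives

$$
\mathcal E_{j+1}=\mathcal E_j+\tfrac14(\tau_{j+1}-1)\,\mathbb E\,d_B^2(P_i^0,P_i^1).
$$

The last term vanishes for heavy choices of $i$, and every other choice has conditional probability at most $q^{-1/2}$. By Lemma 2,

$$
\mathbb E_S[\mathcal E_{j+1}\mid S_1,\dots,S_j]\le\big(1+C\tau q^{-1/2}M\log L\big)\mathcal E_j=\big(1+O(L^{-5}\log L)\big)\mathcal E_j.
$$

There are $M=4L^4$ stages, so $\mathbb E_S\mathcal E_M\le3$. By Markov's inequality, some $S\in\mathcal S$ has both $\mathcal E_M\le9$ and $|H(S)|\le3L+3$. Fix this $S$, and let $H=H(S)$.

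**Step 4: Truncation.** Let $\pi(\zeta)$ be the squared norm of the last column of $W(\zeta)$. By (6), $\pi(\zeta)=\Pr(\mathcal X\mid\sigma_S=\zeta)/\Pr(\mathcal X)$, so $\pi$ has mean one. For $g(\zeta)=W(\zeta)(A_S\oplus0)^{1/2}$, the hypothesis and (6) give

$$
\big|\|g(\zeta)\|^2-\pi(\zeta)f(\zeta)\big|\le\pi(\zeta)/L.\tag{7}
$$

Fix $\zeta_H$, and now let $W_T$ denote the coefficients of $W$ in the remaining variables. The sum $\sum_T\tau^{|T|}\|W_T\|^2$ averages to $\mathcal E_M$ over $\zeta_H$. So for some $\zeta_H$, the conditional mean of $\pi$ is positive and the sum is at most nine times that mean. Rescale $W$ so that this mean is one, which preserves (7). By Cauchy–Schwarz, for every $i\ge0$,

$$
\sum_{|T|>i}\|W_T\|\le3\Big(\sum_{j>i}(M/\tau)^j\Big)^{1/2}\le5L^{-5(i+1)/2}.\tag{8}
$$

The case $i=0$ gives $\pi=1+O(L^{-5/2})$ throughout the subcube. Hence $\|g\|^2=f+O(L^{-1/2})$ there.

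The case $i=k$ shows that deleting the terms of degree above $k$ moves $g$ by at most

$$
5L^{-5(k+1)/2}\sqrt{C\rho L^2}=O(L^{-3/2}).
$$

Since $\|g\|=O(L)$, the truncated polynomial still satisfies $\|g\|^2=f+O(L^{-1/2})$.

Finally, substitute $p_{jl}\in\{0,1\}$ for all of its copies outside $H$. The vector of averages differs from $p$ by at most $|H|/R$ in $\ell_1$-norm, so $f$ becomes $\psi(p)+O(1/L)$. We obtain a polynomial of degree at most $k$ whose squared norm is $\psi+O(L^{-1/2})$. This contradicts Proposition 2. ∎

## 5 The Hard Instances

Let $L$ be the largest power of two with $2N+3\le n$, so that $L=\Theta(n^{1/40})$. Each index $i\in[N]$ is a candidate for a copy of some $p_{jl}$, and we let $v(i)=v_j$. Given $S$, put $\theta_i=1/R$ if $S$ selects $i$, and $\theta_i=0$ otherwise. By (3),

$$
f(\sigma_S)=\gamma_0+\gamma^\top\sigma-\|\bar v(\sigma)\|^2,\qquad\bar v(\sigma):=\sum_i\theta_i\sigma_iv(i),\tag{9}
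$$

with rational $\gamma_i=O(1)$ for $i\ge1$.

Variables not used below are padding. They are isolated, have unit diagonal entry, zero linear cost and penalty one, and are set to zero.

**Proposition 4.** *For each family in Theorem 1, there are $d\le n$, a constant $\kappa>0$, and points $\xi(\sigma,\omega)\in\mathcal B$, affine in $\omega\in[1,2]^d$ for each $\sigma\in\{0,1\}^N$, with the following property.*

*Let $\omega^0$ and $0<\varepsilon\le2^{-n}$ be rational, with the ball of radius $2n\varepsilon$ about $\omega^0$ contained in $[1,2]^d$. For each $S$ there are a nondegenerate $h_S\in\mathcal H$ and a matrix $U_S$ such that, for all $\sigma$ and $\omega$, we have $\|U_S\sigma\|\le n$ and*

$$
h_S(\xi(\sigma,\omega))-\operatorname{opt}(h_S)\le Cn,\tag{10}
$$

$$
h_S(\xi(\sigma,\omega^0+\varepsilon U_S\sigma))-\operatorname{opt}(h_S)=\kappa\varepsilon^2f(\sigma_S)+O(n\varepsilon^3).\tag{11}
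$$

*The optimal solutions of $h_S$ lie in $\mathcal B$. Its bit length is polynomial in $n$ and the bit lengths of $\omega^0$ and $\varepsilon$.*

The next two subsections prove this. In both, we finish by applying Proposition 1 with $\eta=\varepsilon^3$. This makes the instance nondegenerate and changes objective values by at most $n\varepsilon^3$.

### 5.1 Penalized Least Trimmed Squares

Take $d=3$ and $\kappa=5/6$. The point $\xi(\sigma,\omega)$ has $y=\omega$ and $x_i=z_i=\sigma_i$ for $i\in[N]$. Its other entries are zero. For $i\in[N]$ set

$$
\phi_i=\tfrac53\varepsilon\theta_iv(i),\qquad r_i=1+\phi_i^\top\omega^0,\qquad\lambda_i=\tfrac12+\tfrac56\varepsilon^2\gamma_i.
$$

Add three *anchor* observations with the coordinate vectors as covariates, responses $\frac53\omega^0$, and penalties $n^2$. When they are kept, they and the ridge term contribute $\frac56\|y-\omega^0\|^2$ plus a constant.

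Write $y=\omega^0+\varepsilon u$ and $\delta_i=\phi_i^\top(y-\omega^0)$. Then $\sum_i\delta_i=0$, because $\sum_jv_j=0$. At $\xi(\sigma,y)$, observation $i$ contributes

$$
(1-\sigma_i)(\tfrac12-\delta_i)+\lambda_i\sigma_i+\tfrac12\delta_i^2.\tag{12}
$$

Summing and using (9), we find a constant $h_0=O(n)$ with

$$
h_S(\xi(\sigma,y))=h_0+\tfrac56\varepsilon^2\big(f(\sigma_S)+\|u+\bar v(\sigma)\|^2\big)+\tfrac12\sum_i\delta_i^2.\tag{13}
$$

Discarding an anchor costs $n^2$ and is never optimal. At any feasible point with $z_i=\sigma_i$, observation $i$ contributes at least (12) without its last term. So at every feasible point that keeps the anchors, $h_S$ is at least (13) without its last sum. In particular, $\operatorname{opt}(h_S)\ge h_0$.

Take $U_S\sigma=-\bar v(\sigma)$, which has norm $O(L)$. At $u=U_S\sigma$, the last sum in (13) is $O(\varepsilon^4)$. Since $\min f=0$, we get $\operatorname{opt}(h_S)=h_0+O(\varepsilon^4)$, and (10) and (11) follow.

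After the final perturbation, the same lower bound shows that an optimal solution has $\|u+\bar v(\sigma)\|\le1$. It also has $x_i\in\{0,1-\delta_i\}$, so it lies in $\mathcal B$.

### 5.2 A Fixed Hessian

Apart from padding, $Q_n$ is defined as follows.

- $D$ has $N$ blocks $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$.
- Both rows of $F$ in block $i$ equal $v(i)^\top/N$.
- $G=(1+1/N)I_3$.

Since $\sum_iv(i)v(i)^\top=NI_3$, the operator norm of $F$ is $\sqrt{2/N}$. So the spectrum of $Q_n$ lies in $[\frac12-o(1),\frac32+o(1)]$.

Take $d=N+3$, $\kappa=1/2$ and $\omega=(w,y)$. In $\xi(\sigma,\omega)$, exactly one variable of block $i$ is active, and its value is $w_i$. It is the first variable if $\sigma_i=1$ and the second otherwise. At these points the quadratic form equals $\frac12\omega^\top Q'\omega$, where

$$
Q'=\begin{pmatrix}I&E\\E^\top&G\end{pmatrix}
$$

and $E$ has rows $v(i)^\top/N$. Since $G-E^\top E=I$, the upper left block of $Q'^{-1}$ is $I+EE^\top$.

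Put $(a^0,b)=-Q'\omega^0$ and $\alpha_i=N\theta_i$. Give the second variable of block $i$ linear cost $a_i^0$ and penalty $(w_i^0)^2/3$. Give the first variable linear cost $a_i^0+\varepsilon\alpha_i$ and penalty

$$
\tfrac13(w_i^0)^2-\varepsilon\alpha_iw_i^0+\tfrac12\varepsilon^2(\gamma_i+\alpha_i^2).
$$

Let $c(\sigma)=((\alpha_i\sigma_i)_i,0)\in\mathbb R^d$ and $U_S\sigma=-Q'^{-1}c(\sigma)$. Then $\|U_S\sigma\|\le2N\sqrt M/R\le n$, and

$$
c(\sigma)^\top Q'^{-1}c(\sigma)=\sum_i\alpha_i^2\sigma_i+\|\bar v(\sigma)\|^2.
$$

Completing the square and using (9) gives, for all $u\in\mathbb R^d$,

$$
h_S(\xi(\sigma,\omega^0+\varepsilon u))=h_0+\tfrac12\varepsilon^2\big(f(\sigma_S)+(u-U_S\sigma)^\top Q'(u-U_S\sigma)\big).\tag{14}
$$

It remains to exclude the other supports. An optimal solution is stationary on its support, so $\|y\|=O(\|(a,b)\|)=O(\sqrt N)$. Given this $y$, both variables of block $i$ have linear coefficient $-w_i^0+o(1)$. The best values of the block with zero, one and two active variables are therefore

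$$
0,\qquad-\tfrac16(w_i^0)^2+o(1),\qquad o(1).
$$

Since $w_i^0\ge1$, exactly one variable is active in each block, before and after the final perturbation. By (14), every optimal solution equals $\xi(\sigma,\omega^0+\varepsilon U_S\sigma)\in\mathcal B$ for some $\sigma$, and the unperturbed optimal value is $h_0$. This proves (10) and (11), and completes the proof of Proposition 4. ∎

## 6 Proof of the Separation

Fix a convexification of size $s$. Two obstacles separate (11) from Proposition 3. The point in (11) depends on $S$ as well as on $\sigma$, and the leaves of the tree also depend on $S$.

### 6.1 Linearizing the Lifts

We remove the first obstacle by passing to a small neighborhood of a generic point, where the lifts are nearly affine. Scheiderer [24] used such a localization to show that certain convex sets have no semidefinite representation. The following quantitative version is proved in Appendix A.

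**Lemma 3.** *There are an integer $\Lambda\le2^{\operatorname{poly}(s)}$, a rational point $\omega^0$ of bit length $\operatorname{poly}(s)$, and a cube $\Omega\subseteq[1,2]^d$ containing the ball of radius $1/\Lambda$ about $\omega^0$, with the following property. For each $\sigma$ there are $\bar\beta(\sigma)\in\{0,1\}^s$ and a $C^2$ map $W_\sigma:\Omega\to\mathbb R^{(s+1)\times(s+1)}$ such that:*

*(a) $W_\sigma(\omega)^\top W_\sigma(\omega)=Z\oplus1$, where $Z$ is a lift of $\xi(\sigma,\omega)$ with $\beta(Z)=\bar\beta(\sigma)$.*

*(b) Every linear combination $g$ of the entries of $W_\sigma$ satisfies, for $\|v\|\le1/\Lambda$,*

$$
|g(\omega^0+v)-g(\omega^0)-\nabla g(\omega^0)^\top v|\le\Lambda\|v\|^2\,(\mathbb E_\Omega\,g^2)^{1/2},
$$

*where $\mathbb E_\Omega$ is the uniform average over $\Omega$.*

### 6.2 Finding a Common Leaf

The next lemma removes the second obstacle. The deletion of rare values in its proof resembles the large-rectangle argument of [17].

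**Lemma 4.** *Suppose each $S\in[q]^M$ is assigned a tree with at most $2^\ell$ leaves. Then there are $\mathcal S\subseteq[q]^M$ and $\mathcal X\subseteq\{0,1\}^N$, each of density at least $(4s)^{-\ell-1}$, such that for every $S\in\mathcal S$, all vectors $\bar\beta(\sigma)$ with $\sigma\in\mathcal X$ reach the same leaf of the tree of $S$.*

*Proof.* A *literal* is a condition $\bar\beta_j(\sigma)=b$. To *clean* a nonempty set $X$, repeat the following in a fixed order: if a literal holds at some but fewer than $|X|/(4s)$ of the remaining points, delete those points. Here $|X|$ is the size before cleaning. Each of the $2s$ literals is used at most once, so at least half of $X$ remains. Afterwards, each $\bar\beta_j$ is either constant or takes both values at least $|X|/(4s)$ times.

Start from the cleaned set $\{0,1\}^N$ and walk down the tree of $S$. If the branching variable is constant on the current set, follow its value. Otherwise go to a child with at most half of the leaves, restrict the set to the corresponding literal, and clean it.

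There are at most $\ell$ steps of the second kind. So the final set has density at least $\frac12(4s)^{-\ell}$, and all its points reach one leaf. This set is determined by a sequence of at most $\ell$ literals, and there are at most $(4s)^\ell$ such sequences. Let $\mathcal S$ consist of the $S$ that produce a most frequent sequence, and let $\mathcal X$ be the resulting set. ∎

### 6.3 Proof of Theorem 1

Choose $c$ so that $s\le L^k$. Take $\omega^0$ and $\Lambda$ from Lemma 3, put $\varepsilon=2^{-n}/\Lambda$, and construct the objectives $h_S$ by Proposition 4. Each has bit length $\operatorname{poly}(s)$ and has its optimal solutions in $\mathcal B$. By Proposition 1, CORe solves each with $O(n^4)$ nodes.

Let $\ell=\lfloor L/\log(4s)\rfloor-1$, which is at least $n^{1/41}$ for large $n$. Suppose every $h_S$ is solved by a tree with at most $2^\ell$ leaves. Lemma 4 gives $\mathcal S$ and $\mathcal X$ of density at least $e^{-L}$.

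**Step 1: A certificate at the common leaf.** For $S\in\mathcal S$, let $\mathcal K_S$ be the relaxation at the common leaf. It contains the lifts of Lemma 3 for all $\sigma\in\mathcal X$ and $\omega\in\Omega$. On it, $\hat h_S\ge\operatorname{opt}(h_S)$.

Slater's condition holds within the smallest face of the semidefinite cone that contains $\mathcal K_S$. As in [14], conic duality then gives $A_S\succeq0$ of order $s+1$ with

$$
\hat h_S(Z)-\operatorname{opt}(h_S)=\langle A_S,Z\oplus1\rangle\qquad(Z\in\mathcal K_S).
$$

Therefore, for $\sigma\in\mathcal X$ and $\omega\in\Omega$,

$$
\|W_\sigma(\omega)A_S^{1/2}\|^2=h_S(\xi(\sigma,\omega))-\operatorname{opt}(h_S).\tag{15}
$$

**Step 2: Separating $S$ from $\sigma$.** Define

$$
J_{S,\sigma}=\Big(W_\sigma(\omega^0)+\varepsilon\sum_{j=1}^d\sum_{i=1}^N(U_S)_{ji}\,\sigma_i\,\partial_jW_\sigma(\omega^0)\Big)A_S^{1/2}.
$$

Apply Lemma 3(b) to each entry of $W_\sigma A_S^{1/2}$ and sum the squares. By (10) and (15),

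$$
\big\|J_{S,\sigma}-W_\sigma(\omega^0+\varepsilon U_S\sigma)A_S^{1/2}\big\|\le C\Lambda\varepsilon^2n^{5/2}=C\varepsilon\,2^{-n}n^{5/2}.
$$

Together with (11) and (15), this gives

$$
\Big|\frac{\|J_{S,\sigma}\|^2}{\kappa\varepsilon^2}-f(\sigma_S)\Big|\le\frac1L\qquad(S\in\mathcal S,\ \sigma\in\mathcal X).
$$

Now write $J_{S,\sigma}=\mathbf W_\sigma\mathbf E_S$. The block row $\mathbf W_\sigma$ consists of $W_\sigma(\omega^0)$ and the matrices $\sigma_i\partial_jW_\sigma(\omega^0)$. The block column $\mathbf E_S$ consists of $A_S^{1/2}$ and the matrices $\varepsilon(U_S)_{ji}A_S^{1/2}$. Hence

$$
\|J_{S,\sigma}\|^2=\langle\mathbf E_S\mathbf E_S^\top,\ \mathbf W_\sigma^\top\mathbf W_\sigma\rangle.
$$

These positive semidefinite matrices have order $(s+1)(1+dN)\le s^4\le L^{4k}$. This contradicts Proposition 3. ∎

## 7 Conclusion

Three coupling variables are enough to make the advantage of CORe independent of the baseline. A linear number of cost-dependent optimality constraints gives polynomial trees, while every polynomial-size convexification leaves some tree exponentially large. The same construction shows that polynomial solvability for a Hessian does not imply a compact semidefinite description of its convex hull.

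The argument leaves three questions unanswered. It compares $L^3$ local obstructions with a budget of $L^2$, so it does not apply when $m\le2$. Its fixed-Hessian version uses $2\times2$ blocks, so it does not cover formulations designed for one Hessian with diagonal $D$. Finally, we do not know whether the quasi-polynomial bound in Corollary 1 is close to the truth.

## Appendix A. Proof of Lemma 3

Call a set *tame* if it is defined by a first-order formula over the reals with $O(1)$ quantifier blocks, in which the number of variables, the number of polynomials and their degrees are $\operatorname{poly}(s)$. The coefficients are arbitrary. Call a map tame if its graph is tame. Derivatives of tame maps are tame.

By quantifier elimination [4, Theorem 14.16], a tame set has a quantifier-free description by $2^{\operatorname{poly}(s)}$ polynomials of degree $2^{\operatorname{poly}(s)}$. Hence an intersection of $2^{\operatorname{poly}(s)}$ tame sets meets every line in at most $2^{\operatorname{poly}(s)}$ intervals.

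**Step 1: Two estimates.** We state both for the unit cube.

*(A) If an intersection $X$ of $2^{\operatorname{poly}(s)}$ tame subsets of the cube has volume at least $1/2$, then it contains a cube of side $2^{-\operatorname{poly}(s)}$.*

Let $X_j=\{\omega:\omega+[0,\eta]^j\times\{0\}^{d-j}\subseteq X\}$. Each $X_j$ is again such an intersection. So it meets each line in at most $K=2^{\operatorname{poly}(s)}$ intervals, independently of $\eta$. By Fubini's theorem, $\operatorname{vol}X_{j+1}\ge\operatorname{vol}X_j-K\eta$. Thus $X_d$ is nonempty for $\eta=1/(4dK)$.

*(B) If $g$ is tame and $C^1$, and $|g|\le B$ outside a set of volume $\eta$, then $|\partial_jg|\le2^{\operatorname{poly}(s)}B/\eta$ outside a set of volume $2\eta$.*

On each line in direction $j$, the set $\{|g|\le B\}$ splits into $2^{\operatorname{poly}(s)}$ intervals on which $g$ is monotone. So the integral of $|\partial_jg|$ over this set is at most $2^{\operatorname{poly}(s)}B$. Markov's inequality gives the claim.

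**Step 2: Choosing the lifts.** The pairs $(\hat h,h)$ span a space of dimension $O(s^2)$. So $O(s^2)$ equations express that $\hat h(Z)=h(\xi)$ for all $h\in\mathcal H$.

Among the lifts of $\xi(\sigma,\omega)$, first take those with lexicographically least $\beta(Z)$. They form a nonempty closed convex set, and we let $Z$ be its element of least norm. Put $W_\sigma(\omega)=(Z\oplus1)^{1/2}$. For each $\sigma$, the map $\omega\mapsto(\beta(Z),W_\sigma(\omega))$ is tame.

A semialgebraic map is $C^2$ near almost every point, and for a tame map the set of such points is tame. There are $2^N\le2^s$ values of $\sigma$. So (A) gives a closed cube $\Omega$ of side $2^{-\operatorname{poly}(s)}$ on which all these maps are $C^2$. On $\Omega$ the binary vector $\beta(Z)$ is continuous, and hence equal to a constant $\bar\beta(\sigma)$. This proves (a).

**Step 3: Bounding the second derivatives.** For each $\sigma$, choose a basis of the span of the entries of $W_\sigma$ that is orthonormal for $\mathbb E_\Omega$. Altogether there are at most $K'=2^s(s+1)^2$ basis functions, and each is tame.

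Put $\eta=1/(8d^2K')$. Each basis function is at most $\eta^{-1/2}$ in absolute value outside a fraction $\eta$ of $\Omega$. Rescale $\Omega$ to the unit cube and apply (B) twice. Each second partial derivative is then at most $2^{\operatorname{poly}(s)}$ in absolute value outside a fraction $4\eta$ of $\Omega$. Undoing the rescaling costs another factor $2^{\operatorname{poly}(s)}$.

All these bounds hold together on at least half of $\Omega$. By (A), they hold on a cube $\Omega'\subseteq\Omega$ of side $2^{-\operatorname{poly}(s)}$. Choose a dyadic point $\omega^0$ of bit length $\operatorname{poly}(s)$ in the middle half of $\Omega'$. Taylor's theorem gives (b) for the basis functions, with $\Lambda\le2^{\operatorname{poly}(s)}$. Cauchy–Schwarz extends it to their linear combinations, at the cost of a factor $s+1$ in $\Lambda$. ∎
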